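# Exact law of the maximum in time of the 2d-diffusing field, and a Painlevé III formula for its biased persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $2d$-diffusion equation started from Gaussian white noise, observed at one point. We prove that the distribution function of the maximum of the field over all times $t\ge t_0$ is the Fredholm determinant of a truncated Laplace transform. We then add to the initial condition a constant $m_0\neq0$ and a point mass $q\ne0$ at the observation point, and obtain the exact law of the total number of sign changes. For $m_0q>0$, the probability that there is none is a Painlevé III function of $r=4m_0q$. It coincides with Bariev's scaling function for the magnetization of the $2d$ Ising model near a free boundary, and it behaves as $Cr^{3/8}$ for small $r$, with $C$ explicit. The persistence exponent $3/16$ thus appears as half the difference between the Ising surface and bulk exponents, $1/2$ and $1/8$. We also prove that the sign correlations are Pfaffians for all $m_0$ and $q$, and that both distribution functions are limit laws for Kac polynomials with i.i.d. coefficients of finite variance.

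---

The distribution of the maximum of a Gaussian process, or equivalently of its first passage through a given level, is rarely known when the process is not Markovian [1]. For smooth processes there is a general expression for the density of the maximum, due to Azaïs and Wschebor [2]. It is implicit, because it involves the maximum of a conditioned process, and it has mainly been used for bounds and tail expansions.

A basic smooth example is the solution of $\partial_t\phi=\Delta\phi$ in the plane, started from white noise [3]. Its value at the origin has covariance $1/(4\pi(t+t'))$. Hence $Y(T)=\sqrt{8\pi t}\,\phi(\mathbf 0,t)$, with $t=e^T$, is the centered stationary Gaussian process with correlator
$$c(T)=\operatorname{sech}(T/2).$$
The same process governs the real roots of Kac polynomials [4].

The zeros of $Y$ are well understood. They form a Pfaffian point process [5]. Poplavskyi and Schehr [6] found that the probability of having no zero up to time $t$ decays as $t^{-\theta}$ with $\theta=3/16$. They also identified $\operatorname{sgn}Y$ with the end spin of the Glauber chain solved by Derrida, Hakim and Pasquier [7]. FitzGerald, Tribe and Zaboronski [8] proved the asymptotics with its constant. Dornic and Conte [9, 10] expressed the probability of no zero in a finite window through Painlevé VI.

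For the Gaussian process, these results concern the level zero and an unbiased initial condition. They give the distribution function of the maximum at a single point. For non-centered Kac polynomials, the variance and the central limit theorem for the number of real roots were obtained only recently [11].

In this Letter we solve the problem at nonzero levels of $\phi$. We add $m_0+q\,\delta(\mathbf x)$ to the initial white noise, which adds $m_0+q/(4\pi t)$ to $\phi(\mathbf 0,t)$. The rescaled field becomes
$$X=Y+h,\qquad h(T)=a\,e^{T/2}+b\,e^{-T/2},\qquad a=\sqrt{8\pi}\,m_0,\quad b=\frac{q}{\sqrt{2\pi}} .\tag{1}$$
There is a useful second picture. If $B$ is a Brownian motion, its Abel mean
$$Z(t)=\sqrt2\int_0^\infty e^{-u}B(tu)\,du \tag{2}$$
has covariance $2tt'/(t+t')$, so it has the law of $\sqrt t\,Y(\ln t)$. The zeros of $X$ correspond to the crossings of the straight line $-(at+b)$ by $Z$. Theorems 1 and 2 below are the counterparts, for $Z$, of the reflection principle and of Doob's formula $\mathbb P(B(t)<at+b\ \ \forall t>0)=1-e^{-2ab}$, $a,b>0$ [12]. To our knowledge, no closed formula for the whole law of a maximum was known for a Gaussian process of infinite rank with analytic paths.

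***Main results.*** We begin with the maximum of the field.

**Theorem 1.** *Let $\phi$ start from white noise. For all $t_0>0$ and $a>0$,*
$$\mathbb P\Big(\sup_{t\ge t_0}\phi(\mathbf 0,t)\le \frac{a}{\sqrt{8\pi t_0}}\Big)=F_{\max}(a):=\det(1-L)_{L^2(a,\infty)},\qquad L(x,y)=\frac{e^{-xy/2}}{\sqrt{2\pi}} .\tag{3}$$

Equivalently, $F_{\max}$ is the distribution function of $\max_{t\le1}Z(t)$. Formula (3) has the shape of the Ferrari–Spohn formula for the GOE Tracy–Widom law [13], with a Laplace kernel in place of the Airy function.

For general $a,b$ we set
$$\tilde h(T)=a\,e^{T/2}-b\,e^{-T/2},\qquad v(T)=e^{-(a^2e^T+b^2e^{-T})/2},\qquad K(T,U)=\frac{v(T)\,c(T-U)\,v(U)}{2\pi}.\tag{4}$$
When $a^2=b^2=r/2$, so that $v^2=e^{-r\cosh T}$, we write $K_r$ for this operator on $L^2(\mathbb R)$. Its restrictions to even and to odd functions are denoted $K_r^+$ and $K_r^-$.

**Theorem 2.** *Let $ab\neq0$, let $r=2|ab|=4|m_0q|$, and let $N$ be the number of zeros of $X$ on $\mathbb R$. For $0\le z\le1$,*
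$$\mathbb E\,z^N=\begin{cases}\det\big(1-(1-z^2)K_r^+\big),&ab>0,\\[2pt] z\,\det\big(1-(1-z^2)K_r^-\big),&ab<0.\end{cases}\tag{5}$$
*For $ab>0$, the probability $F(r)=\det(1-K_r^+)$ that the field never changes sign equals*
$$F(r)=\exp\Big\{-\frac{\psi(r)}4+\frac14\int_r^\infty\Big[1-e^{\psi(s)}+\frac s2\big(\sinh^2\psi(s)-\psi'(s)^2\big)\Big]ds\Big\},\tag{6}$$
*where $\psi$ solves the sinh-Gordon form of the Painlevé III equation,*
$$\psi''+\frac{\psi'}r=\frac12\sinh2\psi,\qquad \psi(r)\sim\sqrt{\frac2{\pi r}}\;e^{-r}\quad(r\to\infty).\tag{7}$$
*Moreover,*
$$F(r)\sim 2^{-1/3}\sqrt\pi\,e^{\frac32\zeta'(-1)}\,r^{3/8}\quad(r\to0),\qquad 1-F(r)\sim\frac{e^{-r}}{\sqrt{2\pi r}}\quad(r\to\infty).\tag{8}$$

By (5), $\lfloor N/2\rfloor$ is distributed as a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $K_r^\pm$.

Finite time windows are also solvable, because the Pfaffian structure of [5, 6] survives the bias. Put $\mu=\operatorname{erf}(h/\sqrt2)$ and $\tilde\mu=\operatorname{erf}(\tilde h/\sqrt2)$, and for $U\le T$ put
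$$A(U,T)=1-\big(\mu(T)-\mu(U)\big)\tilde\mu(T)-2\int_U^TK(U',T)\,dU'.\tag{9}$$
For $T_1<\dots<T_n$, let $\Pi_h(T_1,\dots,T_n)$ be the Pfaffian of the antisymmetric matrix with entries $A(T_i,T_j)$, $i<j$. When $n$ is odd, this matrix is first bordered by a last column $\mu(T_i)$.

**Theorem 3.** *For all real $a,b$ and all $T_1<\dots<T_n$,*
$$\mathbb E\prod_{i=1}^n\operatorname{sgn}X(T_i)=\Pi_h(T_1,\dots,T_n).\tag{10}$$
*The probability that $X>0$ on a bounded interval is given by the convergent Pfaffian series (26) of the Supplementary Material.*

On the spin side, the point mass $q$ corresponds to a block of ordered spins. Consider spins $\sigma_i=\pm1$, $i\ge0$, with zero-temperature Glauber dynamics: each spin copies each of its neighbours at rate 1.

**Theorem 4.** *Let $\sigma_i(0)=1$ for $i\le\ell$, and let the other initial spins be independent and symmetric. As $\ell\to\infty$, the finite-dimensional distributions of $\sigma_0(\ell^2t/2)$, $t>0$, converge to those of $\operatorname{sgn}X(\ln t)$ with $(a,b)=(0,1)$.*

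Finally, let $P_n(x)=\sum_{k=0}^n\eta_kx^k$ be a Kac polynomial. If the $\eta_k$ are standard Gaussian and $n=\infty$, then $\sqrt{1-x^2}\,P_\infty(x)$ at $x=\tanh(T/2)$ has the law of $Y$. Theorems 1 and 2 therefore give, for $a>0$,
$$\mathbb P\Big(\sup_{0\le x<1}(1-x)P_\infty(x)\le a\Big)=F_{\max}(a),\qquad \mathbb P\Big(\sup_{|x|<1}(1-x^2)P_\infty(x)\le a\Big)=F(a^2/2).$$
Both functions are universal.

**Theorem 5.** *Let the $\eta_k$ be i.i.d. with mean 0 and variance 1. Fix $a,r>0$, and let $\epsilon\downarrow0$ with $n\epsilon^2\to\infty$. Then*
$$\mathbb P\Big(\sqrt2\,\epsilon\max_{0\le x\le e^{-\epsilon^2}}P_n(x)\le a\Big)\to F_{\max}(a),\qquad \mathbb P\Big(\frac r{4\epsilon}+\sum_{k=0}^n(\eta_k+\epsilon)x^k>0\ \text{ on }[0,1]\Big)\to F(r).\tag{11}$$

We prove (3) and (5) below. The variation formula on which they rest, and the remaining statements, are proved in the Supplementary Material.

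***A closed equation from double zeros.*** Write $\mathbb P_h$ for the law of $X=Y+h$, $\rho$ for the standard Gaussian density, and $\tau_U(T)=\tanh((T-U)/2)$. We will use the identities
$$2h'=\tilde h,\qquad \rho(h(T))\,\rho(\tilde h(U))=\frac{v(T)v(U)}{2\pi}.\tag{12}$$
Conditioning $Y$ to vanish at $U$ multiplies it by $\tau_U$. This fact goes back to Peres and Virág [14] and is the basis of the proofs of Matsumoto and Shirai [5]. Our starting point is that the mean (1) transforms in the same way. (For complex coefficients, a shifted Kac series was studied through random matrices in [15].)

**Lemma.** *Under $\mathbb P_h$:*

*(i) given $X(U)=0$, the process $X$ has the law of $\tau_UX$ under $\mathbb P_{\tilde h}$;*

*(ii) given $X(U)=X'(U)=0$, it has the law of $\tau_U^2X$ under $\mathbb P_h$;*

*(iii) the density of $(X(U),X'(U))$ at $(0,0)$ is $v(U)^2/\pi$.*

*Proof.* The conditional covariance and mean in (i) are
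$$c(T-T')-c(T-U)c(T'-U)=\tau_U(T)\tau_U(T')c(T-T'),\qquad h(T)-c(T-U)h(U)=\tau_U(T)\tilde h(T).$$
The second identity follows from $e^{\pm T/2}-c(T)=\pm e^{\pm T/2}\tanh(T/2)$. Applying (i) twice gives (ii). The variables $X(U)$ and $2X'(U)$ are independent, with variance 1 and means $h(U)$ and $\tilde h(U)$. So (iii) follows from (12). ∎

Under a shift of the mean, zeros appear and disappear through double zeros. By (ii), the process conditioned on such an event is the original one times a nonnegative factor. This is what allows us to close the implicit formula of [2].

We treat two cases, both with $a>0$:

- **(H)** $J=[0,\infty)$, $b=0$ and $z=0$;
- **(R)** $J=\mathbb R$, $b\neq0$ and $z\in[0,1]$.

Almost surely $Y$ and $Y'$ are $o(e^{|T|/2})$, so the number $N$ of zeros of $X$ in $J$ is finite. With $0^0=1$, put
$$\xi=1-z^2,\qquad G=\mathbb E_h\,z^N,\qquad m(T)=\mathbb E_h\big[X(T)\,z^N\big].$$
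In Section 1 of the Supplementary Material we shift $h$ in the directions $c(\cdot-T)$ and $e^{\,\cdot/2}$, and obtain
$$m(T)=G\,h(T)+\frac\xi{2\pi}\int_Jc(T-U)\,v(U)^2m(U)\,dU+\kappa\,c(T),\tag{13}$$
$$\partial_aG=\frac\xi{2\pi}\int_Je^{U/2}\,v(U)^2m(U)\,dU+\kappa .\tag{14}$$
Here $\kappa=\rho(a)G$ in case (H), and $\kappa=0$ in case (R).

Convolution by $c/2\pi$ has Fourier multiplier $\operatorname{sech}(\pi k)$. Hence $K$ is a positive trace-class operator on $L^2(J)$, and $\|K\|\le\sup_Jv^2<1$. Since $|m|\le1+|h|$, we have $vm\in L^2(J)$, and (13) can be solved for $vm$. With $u_\pm(T)=e^{\pm T/2}v(T)$, Eq. (14) becomes
$$\partial_aG=\frac{\xi}{2\pi}\Big\langle u_+,(1-\xi K)^{-1}\big[G\,(au_++bu_-)+\kappa\,vc\big]\Big\rangle+\kappa.\tag{15}$$

*Proof of Theorem 1.* By stationarity and symmetry, the probability in (3) is $G$ in case (H). We use here that $X$ almost surely has no double zero and that $X(0)\ne0$.

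The map $f\mapsto x^{-1/2}f(\ln(x/a))$ is unitary from $L^2(0,\infty)$ to $L^2(a,\infty)$. It sends $K$ to the operator with kernel
$$\frac{e^{-a(x+y)/2}}{\pi(x+y)}=\int_a^\infty L(x,s)L(s,y)\,ds,$$
that is, to $L^2$. In particular $\|L\|<1$. The operator $L$ is trace class, since its kernel and all its derivatives decay exponentially.

With $\lambda(x)=L(x,a)$, the same map sends $u_+$ to $\sqrt{2\pi/a}\,\lambda$, and $\rho(a)\,vc$ to $\sqrt{2\pi a}\,L\lambda$. As $(1-L^2)^{-1}(1+L)=(1-L)^{-1}$ and $\rho(a)=L(a,a)$, Eq. (15) reads
$$\partial_aG=G\,\big[L(a,a)+\langle\lambda,(1-L)^{-1}\lambda\rangle\big].$$
The bracket is the resolvent kernel of $L$ at $(a,a)$, which equals $\partial_a\ln\det(1-L)_{L^2(a,\infty)}$. Both $G$ and the determinant tend to 1 as $a\to\infty$. ∎

*Proof of Eq. (5).* By symmetry we take $a>0$. A translation of $T$ multiplies $a$ and divides $b$ by the same factor. So $G$ depends only on $r$ and on the sign $\pm$ of $b$.

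We evaluate (15) at $a=|b|=\sqrt{r/2}$, where $\partial_a=2a\,\partial_r$. The functions $f_\pm=u_+\pm u_-$ are then even and odd respectively, and $K_r$ preserves parity. Therefore
$$\partial_rG=\frac\xi{8\pi}\big\langle f_\pm,(1-\xi K_r)^{-1}f_\pm\big\rangle\,G.$$
On the other hand, $\cosh T+\cosh U=2\cosh\frac{T+U}2\cosh\frac{T-U}2$ gives $\partial_rK_r=-\frac1{8\pi}(f_+\otimes f_++f_-\otimes f_-)$. Hence
$$\partial_r\ln\det(1-\xi K_r^\pm)=\frac\xi{8\pi}\big\langle f_\pm,(1-\xi K_r)^{-1}f_\pm\big\rangle,\tag{16}$$
and $G/\det(1-\xi K_r^\pm)$ does not depend on $r$.

Now let $r\to\infty$, so that the determinants tend to 1. If $b>0$, then $X=Y+2a\cosh(T/2)$ is positive for all large $a$, and $G\to1$. If $b<0$, then $X'=Y'+a\cosh(T/2)$ is positive for all large $a$. In that case $X$ has exactly one zero, and $G\to z$. ∎

***The two-dimensional Ising model.*** Consider the $2d$ Ising model on a half-plane with a free boundary, in the scaling limit below $T_c$, with mass $M$. Bariev [16] computed the magnetization at distance $y$ from the boundary, divided by its bulk value, as a function of $r=2My$. In the form given by Miroshnichenko [17, Eqs. (43), (44), (52)], this profile is the solution $\bar\sigma$, tending to 1 at infinity, of
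$$2(\mathcal G-\tilde{\mathcal G})\,\bar\sigma'=(\mathcal G'-\tilde{\mathcal G}'+\tilde{\mathcal G})\,\bar\sigma .\tag{17}$$
Here $\mathcal G$ and $\tilde{\mathcal G}$ are the scaled two-point functions of the order and disorder fields:
$$\mathcal G\pm\tilde{\mathcal G}=\exp\Big\{\pm\frac\psi2+\frac14\int_r^\infty s\,(\sinh^2\psi-\psi'^2)\,ds\Big\}.$$
Integrating (17) gives exactly (6). Thus $F=\bar\sigma$, with $My=2m_0q$.

The exponent $3/8$ in (8) can now be read in two ways. For the diffusing field it is $2\theta$, since $h$ is small on a window of length about $2\ln(1/r)$. For the Ising model it is the surface magnetization exponent $1/2$ minus the bulk exponent $1/8$. Hence
$$\theta=\frac12\Big(\frac12-\frac18\Big)=\frac3{16}.$$
Dornic [9] conjectured that $\theta$ is related to the static critical behaviour of the $2d$ Ising model. The identity $F=\bar\sigma$ gives such a relation for an entire scaling function. It is an identity between explicit functions, and we do not construct a coupling of the two models.

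In summary, the solvability of $2d$ diffusion extends from the level zero to every straight-line boundary for the process $Z$. This gives the law (3) of the maximum and the crossing statistics (5)–(8). The argument uses the fact that the mean (1) is restored after conditioning on a double zero. This fails for a nonzero constant level of the normalized process $Y$, and we do not determine the persistence exponent at such a level.

---

# Supplementary Material

## 1) Proof of Eqs. (13) and (14)

We use the weighted Rice formula [2, Theorem 2]. Let $\Xi:\mathbb R^d\to\mathbb R^d$ be a $C^1$ Gaussian field with nondegenerate marginals and almost surely no degenerate zero. Let $D$ be compact, and let $f$ be a bounded weight depending on the point and on a jointly Gaussian continuous process. Then
$$\mathbb E\sum_{y\in D,\ \Xi(y)=0}f=\int_D\mathbb E\big[\,|\det\Xi'(y)|\,f\ \big|\ \Xi(y)=0\big]\,p_{\Xi(y)}(0)\,dy.\tag{18}$$
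The formula is stated in [2] for continuous weights. Both sides integrate $f$ against finite measures, so it holds for bounded Borel weights.

The spectral density of $Y$ is positive. Hence every finite family of distinct values and derivatives of $Y$ is nondegenerate.

**A variation formula on a bounded interval.** Let $I=[\alpha,\beta]$, and define $N_I$, $G_I$, $m_I$ by counting zeros in $I$. We claim that for $h$ as in (1) and every smooth $g>0$,
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathbb E_{h+\varepsilon g}\,z^{N_I}=\frac\xi{2\pi}\int_Ig\,v^2m_I+g(\alpha)\kappa_\alpha-g(\beta)\kappa_\beta,\tag{19}$$
where
$$\kappa_U=(1-z)\,\rho(h(U))\,\mathbb E_{\tilde h}\big[\operatorname{sgn}X(U)\,z^{N_I}\big].$$

Put $X_\varepsilon=X+\varepsilon g$. The step function $\varepsilon\mapsto z^{N_I(X_\varepsilon)}$ can jump only when $X_\varepsilon$ has a multiple zero in $I$ or vanishes at an endpoint. By Bulinskaya's lemma [2, Lemma 1], almost surely these events occur at distinct values of $\varepsilon$, and $X_\varepsilon''\ne0$ at every multiple zero. Let $N'$ be the number of the other zeros at such a value of $\varepsilon$. As $\varepsilon$ increases, the jump is

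- $\xi\operatorname{sgn}X_\varepsilon''(U)\,z^{N'}$ at a double zero $U$, where two zeros disappear or appear;
- $(1-z)\operatorname{sgn}X_\varepsilon'(\alpha)\,z^{N'}$ when $X_\varepsilon(\alpha)=0$;
- $-(1-z)\operatorname{sgn}X_\varepsilon'(\beta)\,z^{N'}$ when $X_\varepsilon(\beta)=0$.

We apply (18) to $\Xi(U,\varepsilon)=(X_\varepsilon(U),X'_\varepsilon(U))$, whose Jacobian at a zero has modulus $g(U)|X_\varepsilon''(U)|$. The expected sum of the jumps of the first kind then has the following density in $\varepsilon$:
$$\xi\int_Ig(U)\,\mathbb E\big[X''_\varepsilon(U)\,z^{N'}\ \big|\ \Xi(U,\varepsilon)=0\big]\,p_{\Xi(U,\varepsilon)}(0)\,dU.$$
By Gaussian regression and part (ii) of the Lemma, the conditioned process has the law of $\tau_U^2(X+\varepsilon g_U)$ under $\mathbb P_h$. Here
$$g_U(T)=\frac{g(T)-c(T-U)g(U)+4c'(T-U)g'(U)}{\tau_U(T)^2},$$
which is smooth in $(T,U)$. Since $(\tau_U^2)''(U)=1/2$, the conditional expectation equals
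$$\tfrac12\,\mathbb E_h\big[(X+\varepsilon g_U)(U)\;z^{N_I(X+\varepsilon g_U)}\big].$$
This is bounded for small $\varepsilon$, uniformly in $U\in I$. It is continuous at $\varepsilon=0$, because almost surely the zeros of $X$ are simple and differ from $\alpha$ and $\beta$. Its value there is $m_I(U)/2$. Part (iii) of the Lemma now gives the integral in (19).

The endpoint $\alpha$ contributes at $\varepsilon=-X(\alpha)/g(\alpha)$, a random variable with density $g(\alpha)\rho(h(\alpha))$ at $0$. Part (i) of the Lemma and the same continuity argument give the term $g(\alpha)\kappa_\alpha$. The endpoint $\beta$ is treated in the same way. This proves (19).

**Two choices of $g$.** For $g=c(\cdot-T)$, the Cameron–Martin formula shows that the left side of (19) is
$$\mathbb E_h\big[Y(T)z^{N_I}\big]=m_I(T)-h(T)G_I.$$
For $g(U)=e^{U/2}$, the left side is $\partial_aG_I$.

Let $I\uparrow J$, keeping $\alpha=0$ in case (H). Then $G_I\to G$ and $m_I\to m$ pointwise, with $|m_I|\le1+|h|$. At an endpoint that tends to infinity, $g\,\rho(h)\to0$, locally uniformly in $a>0$.

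In case (H) we have $\tilde h=h$, and $X$ is positive near $+\infty$. So $N=0$ forces $X(0)>0$, and $\kappa_0\to\rho(a)G$.

Dominated convergence now gives (13), and it gives (14) integrated in $a$. By (15), the integrand is $G$ times a continuous function of $a$. Hence $G$ is $C^1$ and (14) holds at every $a>0$. ∎

## 2) Proof of the Painlevé representation (6)–(7)

The link between $K_r$ and the sinh-Gordon equation is classical [18, 19]. We rederive it because we also need one matrix element of the resolvent.

Put $x=a^2$ and $y=b^2$. The determinants $D_\pm=\det(1\pm K)$ on $L^2(\mathbb R)$ depend only on $r=2\sqrt{xy}$. Define
$$\psi=\ln(D_+/D_-),\qquad R=(1-K)^{-1},\qquad Q=\frac1\pi\langle u_+,Ru_-\rangle .$$
The kernel satisfies
$$e^TK(T,U)e^{-U}=-K(T,U)+\frac1\pi u_+(T)u_-(U).$$
Conjugating a kernel does not change its Fredholm series. Therefore $D_+=D_-(1+Q)$, that is,
$$Q=e^\psi-1.\tag{20}$$

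Next,
$$\partial_xK=-\frac{u_+\otimes u_+}{2\pi},\qquad \partial_yK=-\frac{u_-\otimes u_-}{2\pi},\qquad \partial_yu_+=-\frac{u_-}2 .$$
Hence $\partial_x\ln D_-=\langle u_+,Ru_+\rangle/2\pi$, and
$$\partial_x\partial_y\ln D_-=-\frac Q2-\frac{Q^2}4=\frac{1-e^{2\psi}}4 .$$
The same computation for $-K$ gives $\partial_x\partial_y\ln D_+=(1-e^{-2\psi})/4$.

On functions of $r$ we have $\partial_x\partial_y=\partial_r^2+r^{-1}\partial_r$, so the difference of these two equations is the differential equation (7). The boundary condition follows from $\psi\sim2\operatorname{Tr}K_r=\pi^{-1}\int e^{-r\cosh T}dT$.

The sum of the two equations is $\big(r(\ln D_+D_-)'\big)'=-r\sinh^2\psi$. By (7), the right side is the derivative of $\frac{r^2}2(\psi'^2-\sinh^2\psi)$. All the terms decay exponentially at infinity, so
$$\ln(D_+D_-)=\frac12\int_r^\infty s\,(\sinh^2\psi-\psi'^2)\,ds.\tag{21}$$

Finally, (16) with $\xi=1$ and (20) give
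$$\partial_r\ln\det(1-K_r^\pm)=\frac12\,\partial_r\ln D_-\pm\frac{e^\psi-1}4 .$$
We integrate from $r$ to $\infty$ and substitute $\ln D_-=\frac12\ln(D_+D_-)-\frac\psi2$. This yields (6). ∎

## 3) Asymptotic behaviour of $F(r)$

As $r\to\infty$,
$$1-F(r)\sim\operatorname{Tr}K_r^+=\frac1{4\pi}\int_{\mathbb R}(1+\operatorname{sech}T)\,e^{-r\cosh T}dT\sim\frac{e^{-r}}{\sqrt{2\pi r}}.$$

For $r\to0$ we put $\Lambda=\ln(1/r)$. We use two published results on the solution of (7), the connection formula of McCoy, Tracy and Wu [18] and the constant of Tracy [20]:
$$e^{-\psi}\sim\frac{r\Lambda}2,\qquad \cosh\frac\psi2\;\exp\Big\{\frac14\int_r^\infty s(\sinh^2\psi-\psi'^2)\,ds\Big\}\sim C_0\,r^{-1/4},\qquad C_0=2^{-1/6}e^{3\zeta'(-1)}.$$
By (21), the second expression is $(D_++D_-)/2$. Therefore
$$\det(1-K_r^+)\det(1-K_r^-)=D_-\sim C_0\,\Lambda\,r^{3/4}.$$
The first part of (8) follows once we show that
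$$\frac{\det(1-K_r^-)}{\det(1-K_r^+)}\sim\frac{\sqrt2\,\Lambda}\pi.\tag{22}$$

We use Kac's representation of traces by random walks, as in [8]. Let $(S_j)$ be the walk with step density $c/2\pi$, whose steps have variance $\pi^2$. The logarithm of the ratio in (22) is
$$\sum_{n\ge1}\frac1n\int K_r^n(T,-T)\,dT=\sum_{n\ge1}\frac{e_n}{2n},\qquad e_n=\mathbb E\prod_{j=1}^ne^{-r\cosh(S_j-S_n/2)}.\tag{23}$$
Indeed, a path from $T$ to $-T$ has $T=-S_n/2$, and this substitution has Jacobian $1/2$. We need three facts about $e_n$, for small $r$.

1. If $\max_j|S_j|\le\Lambda/3$, each factor is at least $e^{-\sqrt r}$. Kolmogorov's inequality then gives $1-e_n\le Cn/\Lambda^2$.
2. The density of $S_n$ is at most $C/\sqrt n$. Keeping only the last factor gives $e_n\le C\Lambda/\sqrt n$.
3. Let $W=\max_{0\le s\le1}|B(s)-B(1)/2|$. If $n/\Lambda^2\to y\in(0,\infty)$, then $e_n\to\mathbb P(\pi\sqrt y\,W<1)$. This follows from Donsker's theorem, because $r\cosh T\le r^\delta$ for $|T|\le(1-\delta)\Lambda$, while $r\cosh T\ge r^{-\delta}/2$ for $|T|\ge(1+\delta)\Lambda$.

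By dominated convergence,
$$\sum_{n\ge1}\frac{e_n-\mathbf 1_{n\le\Lambda^2}}{2n}\longrightarrow\int_0^\infty\big[\mathbb P(\pi\sqrt y\,W<1)-\mathbf 1_{y\le1}\big]\frac{dy}{2y}=-\mathbb E\ln(\pi W).$$
So (23) equals $\ln(\Lambda/\pi)+\gamma/2-\mathbb E\ln W+o(1)$, where $\gamma$ is Euler's constant.

It remains to compute $\mathbb E\ln W$. Let $p^x$ be the transition density at time 1 of Brownian motion killed outside $(-x,x)$. The substitution used in (23) gives
$$\mathbb P(W<x)=2\int_{-x}^xp^x(T,-T)\,dT=2\sum_{j\ge1}(-1)^{j-1}e^{-\pi^2j^2/(8x^2)}.$$
Hence
$$\mathbb E\,W^{-2s}=2\,\Gamma(1+s)\,(8/\pi^2)^s\,(1-2^{1-2s})\,\zeta(2s),$$
first for $s>1/2$ and then for all $s$ by analyticity. Differentiating at $s=0$ gives $\mathbb E\ln W=(\gamma-\ln2)/2$. This proves (22), and completes the proof of Theorem 2. ∎

## 4) Pfaffian structure in the presence of a bias

Let $\mathcal T=\{T_1<\dots<T_n\}$ and $\mathcal T'=\mathcal T\setminus T_1$. Write $\Sigma_h(\mathcal T)$ for the left side of (10), with $\Sigma_h(\emptyset)=\Pi_h(\emptyset)=1$.

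The sign of $X$ jumps by $2\operatorname{sgn}X'$ at each zero. So (18) and part (i) of the Lemma give
$$\partial_{T_1}\Sigma_h(\mathcal T)=2\rho(h(T_1))\,\mathbb E_h\Big[X'(T_1)\prod_{i\ge2}\operatorname{sgn}X(T_i)\,\Big|\,X(T_1)=0\Big]=\rho(h(T_1))\,\mathbb E_{\tilde h}\Big[X(T_1)\prod_{i\ge2}\operatorname{sgn}X(T_i)\Big].$$
We apply Gaussian integration by parts to the last expectation. The mean of $X(T_1)$ contributes $\tilde h(T_1)\Sigma_{\tilde h}(\mathcal T')$. The point $T_i$ contributes $2c(T_1-T_i)\rho(\tilde h(T_i))$ times the expectation of the other signs given $X(T_i)=0$. By part (i) again, that expectation is $(-1)^i\,\Sigma_h(\mathcal T'\setminus T_i)$. Using (12), we obtain
$$\partial_{T_1}\Sigma_h(\mathcal T)=\mu'(T_1)\,\Sigma_{\tilde h}(\mathcal T')+2\sum_{i\ge2}(-1)^iK(T_1,T_i)\,\Sigma_h(\mathcal T'\setminus T_i).\tag{24}$$

We now show that $\Pi$ obeys the same recursion. Expand $\Pi_h(\mathcal T)$ along its first row, and use $\partial_UA(U,T)=\mu'(U)\tilde\mu(T)+2K(U,T)$. We find that $\Pi$ satisfies (24) provided
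$$\Pi_{\tilde h}(\mathcal T')=\mathbf 1_{n\text{ odd}}\;\Pi_h(\mathcal T')+\sum_{i\ge2}(-1)^i\tilde\mu(T_i)\,\Pi_h(\mathcal T'\setminus T_i).\tag{25}$$

To prove (25), take anticommuting variables $\vartheta_2,\dots,\vartheta_n$, and put
$$\omega=\sum_{i<j}A(T_i,T_j)\,\vartheta_i\vartheta_j,\qquad \nu=\sum_i\mu(T_i)\,\vartheta_i .$$
The coefficients of $(1+\nu)e^\omega$ are the values of $\Pi_h$ on the subsets of $\mathcal T'$. Let $\tilde A,\tilde\omega,\tilde\nu$ be the corresponding objects for $\tilde h$. The kernel $K$ is the same for $h$ and $\tilde h$, so (9) gives
$$\tilde A(U,T)-A(U,T)=\tilde\mu(U)\mu(T)-\mu(U)\tilde\mu(T).$$
This says that $\tilde\omega=\omega+\tilde\nu\nu$. Hence
$$(1+\tilde\nu)\,e^{\tilde\omega}=(1+\tilde\nu)(1+\tilde\nu\nu)\,e^\omega=e^\omega+\tilde\nu\,(1+\nu)\,e^\omega .$$
The coefficient of $\vartheta_2\cdots\vartheta_n$ in this identity is (25).

Equation (10) is clear for $n\le1$. For $n\ge2$ we use induction, for all $(a,b)$ at once. By (24), the two sides of (10) have the same derivative in $T_1$. As $T_1\uparrow T_2$, they tend to $\Sigma_h(T_3,\dots,T_n)$ and $\Pi_h(T_3,\dots,T_n)$, which are equal. This proves (10).

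**Bounded windows.** Let $I=[\alpha,\beta]$. For $\alpha<T_1<U_1<\dots<T_n<U_n<\beta$, write $\mathcal U=(T_1,U_1,\dots,T_n,U_n)$. Then
$$\mathbb P(X>0\text{ on }I)=\sum_{n\ge0}\frac1{2^{n+1}}\int_{\alpha<U_1<\dots<U_n<\beta}\partial_{U_1}\cdots\partial_{U_n}\big[\Pi_h(\mathcal U)+\Pi_h(\alpha,\mathcal U)\big]\Big|_{T_i\uparrow U_i}\,dU.\tag{26}$$

To see this, let $p_U$ be the density of $(X(U_i))_i$ at $0$. By (18),
$$\partial_{U_1}\cdots\partial_{U_n}\Sigma_h(\mathcal U)=2^n\,p_U\,\mathbb E\Big[\prod_iX'(U_i)\operatorname{sgn}X(T_i)\ \Big|\ X(U_1)=\dots=X(U_n)=0\Big].$$
As $T_i\uparrow U_i$, each factor tends to $-|X'(U_i)|$. The limit is thus $(-2)^n$ times the $n$-point density of zeros, as in [5]. The same holds with the extra weight $\operatorname{sgn}X(\alpha)$. So (26) is the expectation of the identity
$$\mathbf 1_{X>0\text{ on }I}=\frac{1+\operatorname{sgn}X(\alpha)}2\sum_{n\ge0}(-1)^n\binom{N_I}n .$$
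Each differentiated $\Pi_h$ in (26) is a Pfaffian of size at most $2n+2$ with bounded entries. Hadamard's inequality bounds it by $C^nn^{n/2}$, while the domain of integration has volume $|I|^n/n!$. Hence $\mathbb E\,2^{N_I}<\infty$, and the sum and the expectation may be exchanged. ∎

## 5) The Glauber chain with an ordered block

The Pfaffian structure of the spin system is known in closely related forms [6, 7, 8, 21], and we include a short proof. The new point is that its entries agree with those of the biased Gaussian process.

Fix $t_1<\dots<t_n$, and trace each $\sigma_0(t_i)$ backwards in time to the initial spin that it copies. This gives $n$ coalescing random walks, reflected at $0$, which stay ordered.

Let $\mathcal F_u$ be generated by the updates after time $u$. Let $\Pi(u)$ be the Pfaffian with entries $\mathbb E[\sigma_0(t_i)\sigma_0(t_j)\mid\mathcal F_u]$, bordered by $\mathbb E[\sigma_0(t_i)\mid\mathcal F_u]$ if $n$ is odd. As $u$ decreases, each entry is a bounded martingale of finite variation, which jumps only when one of its walks jumps.

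When two neighbouring walks coalesce, their common entry is 1 and their rows agree elsewhere. Both indices can then be deleted without changing the Pfaffian. The remaining walks occupy distinct sites, so they never jump together. Each index occurs once in each term of the Pfaffian, and therefore $\Pi(u)$ is a martingale.

At $u=0$, both $\Pi(0)$ and $\mathbb E[\prod_i\sigma_0(t_i)\mid\mathcal F_0]$ equal 1 if all the remaining walks end in the block, and 0 otherwise. Hence $\mathbb E\prod_i\sigma_0(t_i)=\Pi(t_n)$, which is the bordered Pfaffian of the one- and two-time correlations. By Theorem 3, it suffices to find the limits of these two correlations.

We take a block of length $b\ell$, with $b>0$, and times $\ell^2t/2$. The endpoint of one walk, divided by $\ell$, converges in law to a variable $V_t$ with density $p_t(x)=2t^{-1/2}\rho(x/\sqrt t)$ on $x>0$. The mean spin therefore tends to
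$$\mu_t=\mathbb P(V_t\le b)=\operatorname{erf}(b/\sqrt{2t}),$$
which is $\mu(\ln t)$ for $a=0$.

For $s<t$, the two-time correlation is 1 minus the probability that the walks do not coalesce and that the right one ends outside the block. By the Karlin–McGregor formula, it tends to
$$1-\mathbb P\big(V_t>\max(V_s,b)\big)+\mathbb P\big(V_s>\max(V_t,b)\big),$$
with $V_s$ and $V_t$ independent. The derivative of this expression in $b$ is $p_t(b)\mu_s-p_s(b)\mu_t$.

On the Gaussian side, $h(\ln t)=b/\sqrt t$ and $\tilde h=-h$. Part (i) of the Lemma gives
$$\partial_b\,\mathbb E\big[\operatorname{sgn}X(\ln s)\operatorname{sgn}X(\ln t)\big]=-p_s(b)\mu_t+p_t(b)\mu_s .$$
Both correlations tend to 1 as $b\to\infty$, so they are equal. Correlations determine the law of finitely many $\pm1$ variables, and Theorem 4 is the case $b=1$. ∎

## 6) Kac polynomials with finite variance

Put $H=n\epsilon^2$, and define
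$$W_\epsilon(s)=\epsilon\sum_{0\le k\le\min(s,H)/\epsilon^2}\eta_k,\qquad d_\epsilon(s)=\epsilon^2\,\#\{k:\ 0\le k\le\min(s,H)/\epsilon^2\}.$$
Then $0\le d_\epsilon(s)-\min(s,H)\le\epsilon^2$. For $x=e^{-\epsilon^2/t}$,
$$\epsilon P_n(x)=\int_0^\infty e^{-u}\,W_\epsilon(tu)\,du,\qquad \epsilon\sum_{k=0}^n(\eta_k+\epsilon)x^k=\int_0^\infty e^{-u}\,(W_\epsilon+d_\epsilon)(tu)\,du.\tag{27}$$

By Donsker's theorem, $W_\epsilon\to B$ in law, locally uniformly. Kolmogorov's inequality on dyadic blocks shows that
$$M_\epsilon=\sup_{s\ge0}\frac{|W_\epsilon(s)|}{1+s^{2/3}}$$
satisfies $\mathbb P(M_\epsilon>M)\le C/M^2$, uniformly in $\epsilon\le1$. Hence the two functions of $t$ in (27) converge in law, uniformly on each interval $[0,t_1]$, to $Z(t)/\sqrt2$ and $t+Z(t)/\sqrt2$.

By Theorem 1 and the time-reversal symmetry of $Y$, the variable $\max_{t\le1}Z(t)$ has the distribution function $F_{\max}$, which is continuous on $(0,\infty)$. This proves the first limit in (11).

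For the second limit we must exclude large $t$. The function $W_\epsilon$ is constant after $H$. So on the event $M_\epsilon\le M$ we have
$$(W_\epsilon+d_\epsilon)(s)\ge\tfrac12\min(s,H)-C_M\qquad\text{for all }s\ge0 .$$
The second integral in (27) is then at least $\min(t_1,H)/(2e)-C_M$ for all $t\ge t_1$, including the limit $x=1$. This bound is positive when $t_1$ and $H$ are large. The same argument applies to the limit process.

The event that $r/4+t+Z(t)/\sqrt2>0$ for all $t$ is the event $N=0$ for $a=\sqrt2$ and $b=\sqrt2\,r/4$. Here $2ab=r$, so by Theorem 2 its probability is $F(r)$. As $F$ is continuous, the minimum of $t+Z(t)/\sqrt2$ has no atom at $-r/4$. The second limit in (11) follows. ∎
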